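\documentclass{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\MI}{\mathit{MI}}
\newcommand{\Slack}{\mathit{Slack}}
\newcommand{\SoC}{\mathit{SoC}}
\newcommand{\EoC}{\mathit{EoC}}
\newcommand{\us}[1]{\underline{s_{#1}}}
\newcommand{\os}[1]{\overline{s_{#1}}}
\newcommand{\ue}[1]{\underline{e_{#1}}}
\newcommand{\ove}[1]{\overline{e_{#1}}}
\newcommand{\AND}{~\wedge~}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{A Short Proof of the Derrien--Petit Characterization for the
Energetic Reasoning Checker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Energetic Reasoning (ER) tests a Cumulative constraint with fixed durations
and heights by looking for an overloaded time interval. Derrien and Petit
showed that the minimum intersection of an activity with an interval, as a
function of the end of the interval, has at most one point where its slope
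decreases. From this they obtained eight types of intervals to check. We give
a short, self-contained proof of both results, the second with two necessary
corrections of misprints. The first result is a single identity. The second
follows by comparing the load just inside and just outside a shortest
interval of maximum overload. At most two intervals remain for each ordered
pair of activities, against fifteen in the classical characterization.
\end{abstract}

\section{Introduction}

In the Cumulative Scheduling Problem (CuSP), a finite set $\mathcal{A}$ of
activities shares a resource of capacity $C\ge 0$. An activity $a$ has a
fixed processing time $p_a\ge 0$, a fixed height $h_a\ge 0$, and two
variables with bounded domains, its start $s_a$ and its end $e_a$. We look
for values such that
\[
s_a+p_a=e_a \quad\text{for every } a\in\mathcal{A},
\qquad
\sum_{a\,:\,s_a\le t<e_a} h_a\le C \quad\text{at every time } t .
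\]
Constraint solvers express this with the \textsf{Cumulative}
constraint~\cite{AB93}, for which Energetic Reasoning (ER)~\cite{ELT89,BLN01}
is a strong but expensive test. Its cost depends on how many time intervals
have to be examined. Derrien and Petit~\cite{DP13,DP14} divided the classical
number by seven. Their argument examines four positions of an interval
relative to an activity, splits three of them into subcases, and combines the
outcome with a theorem of Schwindt~\cite{Sch98} on local minima.

This article proves their theorem (Theorem~\ref{th:ramp}) and the resulting
characterization (Theorem~\ref{th:table}) from one principle: \emph{once the
start or the midpoint of the interval is fixed, every activity behaves like a
fixed block}. For fixed blocks, it is easy to see where a most overloaded
interval can stop. Fixing the midpoint locates one end of the interval, and
fixing that end locates the other. We use neither Schwindt's theorem nor any
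earlier list of intervals.

\section{Background}

We write $\underline{x}$ and $\overline{x}$ for the lower and upper bounds of
a variable $x$. As usual, the bounds satisfy $\ue{a}=\us{a}+p_a$ and
$\ove{a}=\os{a}+p_a$. We set
\[
c_a=\us{a}+\ove{a}=\os{a}+\ue{a}.
\]
The \emph{minimum intersection} of $a$ with $[t_1,t_2]$ and the \emph{slack}
of this interval are
\begin{align}
\MI^a(t_1,t_2)&=\max\bigl(0,\min(p_a,\ t_2-t_1,\ \ue{a}-t_1,\ t_2-\os{a})\bigr),
\label{eq:mi}\\
\Slack(t_1,t_2)&=C\,(t_2-t_1)-\sum_{a\in\mathcal{A}}h_a\,\MI^a(t_1,t_2).\notag
\end{align}
An interval $[t_1,t_2]$ with $t_1<t_2$ is \emph{overloaded} if its slack is
negative.

\begin{proposition}[ER checker~\cite{ELT89}]
A CuSP with an overloaded interval has no solution.
\end{proposition}

We allow real endpoints. For integer data the intervals that we select have
integer endpoints, so the integer checker is covered too. \emph{Time
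reversal} is the map $t\mapsto -t$. It replaces $(t_1,t_2)$ by $(-t_2,-t_1)$
and $(\us{a},\os{a},\ue{a},\ove{a})$ by $(-\ove{a},-\ue{a},-\os{a},-\us{a})$.
This only swaps the last two terms of~\eqref{eq:mi}, so slacks are preserved.

\paragraph{\bf Baptiste et al. characterization.}
Let $O_1$ consist of all values $\us{a},\os{a},\ue{a}$, let $O_2$ consist of
all values $\os{a},\ue{a},\ove{a}$, and let
$O(t)=\{c_a-t : a\in\mathcal{A}\}$. Baptiste, Le~Pape and
Nuijten~\cite{BLN01} restrict the checker to intervals with $t_1\in O_1$ and
$t_2\in O_2\cup O(t_1)$, or with $t_2\in O_2$ and $t_1\in O(t_2)$. This makes
fifteen intervals per ordered pair of activities. They view $\MI^a$ as the
smaller of the overlaps obtained by shifting $a$ fully left and fully right.
Our two identities, \eqref{eq:ramp} and Lemma~\ref{lem:mid}, are elementary
restatements of that view.

\paragraph{\bf Schwindt's characterization.}
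Schwindt~\cite{Sch98}, as reported in~\cite{DP13}, studies local minima of
the slack through one-sided derivatives in $t_1$ and in $t_2$, and arrives at
eight types of intervals. We borrow the idea that a change of slope of the
slack must be caused by some activity.

\paragraph{\bf Derrien and Petit's characterization.}
A \emph{positive inflection point} of a piecewise linear function is a point
where the left derivative exceeds the right derivative. Theorem~2
of~\cite{DP13} states that $t_2\mapsto\MI^a(t_1,t_2)$ has at most one, and
its proof locates that point. Table~1 of~\cite{DP13} then sharpens the
conditions attached to Schwindt's eight types; see also~\cite{DP14}.

\paragraph{\bf Later work.}
The closest alternative is due to Tesch~\cite{Tes16}, who models the overload
by linear programs and derives the relevant intervals from the vertices of
the associated polyhedra. Our proof also selects an extreme optimal interval,
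but it has no polyhedron to build and no vertices to classify. Ouellet and
Quimper~\cite{OQ18} and Carlier et al.~\cite{CSJP22} give subquadratic
checkers, and the latter also reduce the number of useful intervals. Our
contribution is the proof; we claim no improvement on these algorithms.

\section{A New Proof of the Characterization}

We begin with a fixed start $t_1$. With the names used in~\cite{DP13}, define
the \emph{start} and the \emph{end of consumption} of $a$ by
$\SoC_a(t_1)=\max(t_1,\os{a})$ and
\begin{equation}\label{eq:eoc}
\EoC_a(t_1)=\ue{a}+\max(t_1,\os{a})-\max(t_1,\us{a})=
\begin{cases}
\ove{a} & \text{if } t_1\le\us{a},\\
c_a-t_1 & \text{if } \us{a}\le t_1\le\os{a},\\
\ue{a} & \text{if } \os{a}\le t_1.
\end{cases}
\end{equation}

\begin{theorem}\label{th:ramp}
For every activity $a$ and all $t_1,t_2$,
\begin{equation}\label{eq:ramp}
\MI^a(t_1,t_2)=\max\bigl(0,\ \min(t_2,\EoC_a(t_1))-\SoC_a(t_1)\bigr).
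\end{equation}
Hence $t_2\mapsto\MI^a(t_1,t_2)$ is continuous and piecewise linear, with at
most three pieces and at most one positive inflection point. This point
exists exactly when $p_a>0$ and $t_1<\ue{a}$, and it is $\EoC_a(t_1)$.
\end{theorem}

\begin{proof}
Group the four terms of~\eqref{eq:mi} in pairs:
\begin{align*}
\min(t_2-t_1,\ t_2-\os{a})&=t_2-\SoC_a(t_1),\\
\min(p_a,\ \ue{a}-t_1)&=\ue{a}-\max(t_1,\us{a})=\EoC_a(t_1)-\SoC_a(t_1).
\end{align*}
This gives~\eqref{eq:ramp}. If the second quantity is positive, the slope is
$1$ between $\SoC_a(t_1)$ and $\EoC_a(t_1)$ and $0$ elsewhere. If not, the
function is zero.\qed
\end{proof}

Since $\SoC_a(t_1)\ge t_1$, identity~\eqref{eq:ramp} says that $\MI^a$ is the
length of the overlap of $[t_1,t_2]$ with the \emph{block}
$[\SoC_a(t_1),\EoC_a(t_1)]$, taken to be empty if its ends are in the wrong
order. This block serves for all intervals with start $t_1$. Intervals with a
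common midpoint also share a block.

\begin{lemma}\label{lem:mid}
Fix a number $m$. Let $B_a=[\us{a},\ue{a}]$ if $c_a\le m$, and
$B_a=[\os{a},\ove{a}]$ otherwise. For every interval with $t_1+t_2=m$, the
length of $[t_1,t_2]\cap B_a$ is $\MI^a(t_1,t_2)$.
\end{lemma}

\begin{proof}
The overlap of $[t_1,t_2]$ with $B_a=[s,e]$ has length
\[
\max\bigl(0,\min(t_2,e)-\max(t_1,s)\bigr)
=\max\bigl(0,\min(p_a,\ t_2-t_1,\ e-t_1,\ t_2-s)\bigr).
\]
If $c_a\le m$, then $\ue{a}-t_1\le t_2-\os{a}\le t_2-\us{a}$. So the fourth
term can be dropped both here and in~\eqref{eq:mi}, and the remaining terms
agree. If $c_a>m$, then $t_2-\os{a}\le\ue{a}-t_1\le\ove{a}-t_1$, and we drop
the third term instead.\qed
\end{proof}

Table~\ref{tab:int} lists the intervals to check. It is the table
of~\cite{DP13} with two misprints corrected and some conditions slightly
tightened (see Section~\ref{sec:disc}). Time reversal, together with
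exchanging $i$ and $j$, maps the table to itself: it fixes A and F, and swaps
B with G, C with D, and E with H.

\begin{table}[t]
\centering
\caption{Intervals to check for an ordered pair $(i,j)$, where $i=j$ is allowed.}
\label{tab:int}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|l|l|c|}\hline
conditions & interval & row\\ \hline
$\us{i}\le\us{j}\AND\ove{i}\le\ove{j}$ & $[\us{i},\ \ove{j}]$ & A\\
$\us{j}\le\us{i}\le\os{j}\AND\us{i}<\ue{j}\AND c_i\le c_j$
  & $[\us{i},\ c_j-\us{i}]$ & B\\
$\os{j}\le\us{i}\AND\ove{i}\le\ue{j}$ & $[\us{i},\ \ue{j}]$ & C\\ \hline
$\os{i}\le\us{j}\AND\ove{j}\le\ue{i}$ & $[\os{i},\ \ove{j}]$ & D\\
$\us{j}\le\os{i}\le\os{j}\AND\os{i}<\ue{j}\AND c_j\le c_i$
  & $[\os{i},\ c_j-\os{i}]$ & E\\
$\os{j}\le\os{i}<\ue{j}\le\ue{i}$ & $[\os{i},\ \ue{j}]$ & F\\ \hline
$\ue{i}\le\ove{j}\le\ove{i}\AND\os{i}<\ove{j}\AND c_i\le c_j$
  & $[c_i-\ove{j},\ \ove{j}]$ & G\\
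$\ue{i}\le\ue{j}\le\ove{i}\AND\os{i}<\ue{j}\AND c_j\le c_i$
  & $[c_i-\ue{j},\ \ue{j}]$ & H\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{th:table}
If some interval is overloaded, then the minimum slack is attained by an
interval of Table~\ref{tab:int}, for a pair $(i,j)$ that satisfies the
conditions of its row.
\end{theorem}

\begin{proof}
By~\eqref{eq:ramp}, $\MI^a$ is constant in $t_2$ for $t_2\ge\ove{a}$, and by
time reversal it is constant in $t_1$ for $t_1\le\us{a}$. Intersecting an
overloaded interval with $[\min_a\us{a},\max_a\ove{a}]$ therefore does not
increase its slack. By compactness, we can choose a \emph{shortest} interval
$[t_1,t_2]$ of minimum slack. Its slack is negative, so $t_1<t_2$. Shrinking
it strictly increases the slack, and extending it does not decrease the
slack.

\smallskip\noindent\emph{Step 1: keep the midpoint.}
Take the blocks of Lemma~\ref{lem:mid} for $m=t_1+t_2$. Let the \emph{load}
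$\ell(t)$ be the total height of the activities whose block contains $t$.
The slack of any interval with midpoint $m/2$ is the integral of the step
function $C-\ell$ over that interval. Moving both ends inwards, or both
outwards, by the same small amount thus gives, for the one-sided limits of
$\ell$,
\[
\ell(t_1^+)+\ell(t_2^-)\;>\;2C\;\ge\;\ell(t_1^-)+\ell(t_2^+).
\]
So the load rises at $t_1$ or falls at $t_2$: a block starts at $t_1$ or ends
at $t_2$. If $B_i$ starts at $t_1$, its definition gives
\begin{equation}\label{eq:start}
\bigl(t_1=\us{i}\ \text{ and }\ t_2\ge\ove{i}\bigr)
\qquad\text{or}\qquad
\bigl(t_1=\os{i}\ \text{ and }\ t_2\le\ue{i}\bigr).
\end{equation}
A block ending at $t_2$ gives the time reversal of~\eqref{eq:start}. As the
table is symmetric, we may assume~\eqref{eq:start}.

\smallskip\noindent\emph{Step 2: keep the start.}
Let $\lambda$ be the load of the blocks $[\SoC_a(t_1),\EoC_a(t_1)]$. By
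Theorem~\ref{th:ramp}, the slack of any interval starting at $t_1$ is the
integral of $C-\lambda$ over that interval. Moving $t_2$ alone gives
\[
\lambda(t_2^-)\;>\;C\;\ge\;\lambda(t_2^+).
\]
So a block of positive length ends at $t_2$. That is, $t_2=\EoC_j(t_1)$ and
$t_1<\ue{j}$ for some $j$. Substituting the three values of~\eqref{eq:eoc}
into the two alternatives of~\eqref{eq:start} gives rows A, B, C and D, E, F,
in this order.\qed
\end{proof}

The reduction from fifteen intervals to two can now be made explicit. Write
$\med$ for the median of three numbers, so that
$\EoC_j(t)=\med(\ue{j},c_j-t,\ove{j})$, and let
\begin{align*}
I^+_{ij}&=\bigl[\med(\us{i},\,c_i-\ove{j},\,\os{i}),\
                \med(\ue{j},\,c_j-\us{i},\,\ove{j})\bigr],\\
I^-_{ij}&=\bigl[\med(\us{i},\,c_i-\ue{j},\,\os{i}),\
                \med(\ue{j},\,c_j-\os{i},\,\ove{j})\bigr].
\end{align*}
We discard such an interval unless its start is smaller than its end.

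\begin{corollary}
To decide whether an overloaded interval exists, it suffices to check
$I^+_{ij}$ when $c_i\le c_j$ and $I^-_{ij}$ when $c_i\ge c_j$. This is at
most two intervals per ordered pair, and at most one if $c_i\ne c_j$.
\end{corollary}

\begin{proof}
In rows A--C we have $t_2=\EoC_j(\us{i})$ and $\ove{j}\ge t_2\ge\ove{i}$, so
$c_i-\ove{j}\le\us{i}$ and the interval is $I^+_{ij}$. In rows D--F we have
$t_2=\EoC_j(\os{i})$ and $\ue{j}\le t_2\le\ue{i}$, so $c_i-\ue{j}\ge\os{i}$
and the interval is $I^-_{ij}$. The symmetry of the table preserves each of
the two formulas. Hence G gives $I^+_{ij}$, H gives $I^-_{ij}$, and
$I^+_{ij}=I^-_{ij}$ in rows C and D. Finally, rows A, B, G imply
$c_i\le c_j$, and rows E, F, H imply $c_i\ge c_j$.\qed
\end{proof}

Theorem~\ref{th:table} also justifies the sweep proposed in~\cite{DP13}. For
each start $t_1$ of the form $\us{a}$ or $\os{a}$, integrate the function
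$C-\lambda$ of Step~2 from left to right, and fail if the integral becomes
negative. This covers rows A--F, and the same pass in reversed time covers G
and H.

\section{Discussion}\label{sec:disc}

\paragraph{\bf The two corrections.}
In Table~1 of~\cite{DP13}, the interval of row E ends at $c_j-\us{i}$ instead
of $c_j-\os{i}$, and row H asks for $c_i\le c_j$ instead of $c_j\le c_i$.
Once this is corrected, each of our rows has the same interval as theirs, and
our conditions imply theirs. This is immediate except in rows C, E and H,
where it follows respectively from
\[
\us{j}\le\os{j}\le\us{i}\le\ove{i}\le\ue{j},\qquad
c_j=\os{j}+\ue{j}\ge2\,\os{i},\qquad
c_i=\os{i}+\ue{i}\le2\,\ue{j}.
\]
So Theorem~\ref{th:table} contains their corrected characterization.

Both corrections are needed. Take $C=3$, an activity $x$ with $s_x\in[0,1]$,
$p_x=4$, $h_x=2$, and an activity $y$ with $s_y\in[0,2]$, $p_y=2$, $h_y=3$.
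An overloaded interval with integer endpoints needs $\MI^y>0$, hence
$t_1\le1$ and $t_2\ge3$. For $t_2=3,4,5$ the slacks are $2,0,1$ when $t_1=0$
and $-1,0,3$ when $t_1=1$, and extending beyond $[0,5]$ only adds slack. Thus
$[1,3]$ is the only such interval. The printed table misses it, since all its
intervals end at $2$, $4$ or $5$. After the reflection $t\mapsto5-t$, the
only such interval is $[2,4]$. It can arise only from row H with
$(i,j)=(y,x)$, where $c_i=6>5=c_j$, so the printed condition rejects it.

\paragraph{\bf Filtering.}
Derrien and Petit also ask whether the intervals of Baptiste et al.\ suffice
for bound adjustment, and announce a positive answer~\cite{DP13}; see
also~\cite{DP14}. For deciding whether the value $\us{a}$ is refuted, this
follows by applying Theorem~\ref{th:table} to the instance in which $s_a$ is
fixed to $\us{a}$. Its start bounds and end bounds are among the original
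ones. The new value of $c_a$ enters an endpoint only in rows B, E with $j=a$
and in rows G, H with $i=a$, and there the conditions force the interval to
be $[\us{a},\ue{a}]$. So if any interval is overloaded when $a$ starts at
$\us{a}$, then so is one of the intervals of Baptiste et al.\ for the
original instance. This argument does not address how far a single adjustment
moves the bound.

\end{document}
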